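# A hard phase for the spiked matrix model with a one-layer generative prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Loureiro, Maillard, Krzakala and Zdeborová studied spiked matrices whose spike is produced by a random neural network. In the cases they analysed, they found no gap between statistical and algorithmic performance, and their spectral method improved on principal component analysis (PCA). We show that neither finding extends to all one-layer networks, assuming that a random perceptron problem with bounded integer weights is hard for quantum computers. Our example has Gaussian weights, Gaussian latent variables and a deterministic periodic activation. Its compression ratio $\alpha$ is a large constant, and its frequency is a fixed power of $\alpha$. Exhaustive search recovers the spike almost perfectly up to a noise variance of order $\alpha/\log\alpha$. Under the assumption, no polynomial-time estimator reaches a prescribed small overlap once the noise exceeds an explicit constant. This constant is $3/2$ for a sine, and is arbitrarily close to the PCA threshold $1$ for smoothed square waves. The proof is an unconditional quantum reduction that prepares the spiked matrix in superposition.

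## 1 Introduction

Structure in a signal makes it possible to estimate it at higher noise. Whether an efficient algorithm can collect this gain is a separate question. For a normalized spike with a fraction $1/\alpha$ of non-zero entries, estimation is possible up to a noise variance of order $\alpha/\log\alpha$. The known efficient algorithms stop at the PCA threshold [4].

Aubin et al. [1] replaced sparsity by a random generative network. For linear, sign and ReLU activations, they observed that approximate message passing (AMP) is optimal at every compression ratio they tried. They also designed a spectral method, LAMP, whose threshold grows linearly with $\alpha$ in the linear and sign cases. Cocola, Hand and Voroninski [2] proved that expansive ReLU networks give a benign optimization landscape at nearly optimal noise. These results suggest that random generative priors are easier to use than sparse ones. We ask how far this can hold within the model of [1].

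**Spiked Wigner model.** One observes
$$
Y=\frac1{\sqrt p}\,vv^{\intercal}+\sqrt\Delta\,\xi\in\mathbb R^{p\times p},\tag{1}
$$
where $\xi$ is symmetric, with independent $\mathcal N(0,1)$ entries on and above the diagonal. An estimator returns a unit vector $\hat v$. Its *overlap* is
$$
q(\hat v)=\mathbb E\,\langle \hat v,v\rangle^2/p .
$$
An estimator is *efficient* if it is a randomized polynomial-time algorithm.

### 1.1 Considered generative models

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is smooth, odd, $2\pi$-periodic and efficiently computable, and if $\mathbb E\varphi(\vartheta)^2=1$ for a uniform angle $\vartheta$. Put
$$
\Delta_\varphi=\mathbb E\,\varphi(\vartheta)^4\ge1 .
$$
For $\varphi=\sqrt2\sin$ we have $\Delta_\varphi=3/2$. For the normalized Fejér means of the square wave, $\Delta_\varphi$ tends to $1$.

The spike is
$$
v=\varphi\Big(\frac{\gamma}{\sqrt k}Wz\Big),\qquad z\sim\mathcal N(0,I_k),\qquad p=\alpha k .\tag{2}
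$$
The matrix $W\in\mathbb R^{p\times k}$ has independent standard Gaussian entries and is given to the estimator. We let $k\to\infty$ with $\varphi,\gamma,\alpha,\Delta$ fixed. This is the single-layer model of [1] with activation $t\mapsto\varphi(\gamma t)$, in the same limit. The second moment of the spike is $\rho_v=1+O(e^{-\gamma^2/2})$.

### 1.2 The hardness assumption

Let $G\in\mathbb R^{m\times N}$ be standard Gaussian, with $m=\mu N$. The *integer perceptron problem* with exponent $A$ asks for
$$
a\in\mathbb Z^m\setminus\{0\},\qquad \|a\|_\infty\le\mu,\qquad \|G^{\intercal}a\|\le\mu^{-A}\sqrt N\,\|a\| .\tag{3}
$$
Nothing is planted in $G$.

**Conjecture 1.** *There is an integer $A\geq1$ such that, for every sufficiently large integer $\mu$, no quantum polynomial-time algorithm solves (3) with probability at least $1/2$ for infinitely many $N$.*

With weights $\pm1$ and a bound on each coordinate of $G^\intercal a$, this would be the symmetric binary perceptron [5], whose algorithmic gap is studied in [6]. The version with integer weights in $[-B,B]$ is the hypergrid contraction problem of Bogdanov, Rosen, Vafa and Vaikuntanathan [7]. Solutions exist with a contraction factor exponentially small in $\mu$. Known algorithms reach about $1/(B\sqrt\mu)$, and [7] gives overlap-gap evidence that this is the limit.

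For $B=\mu$, one therefore expects hardness for every $A>3/2$. We need it for only one $A$, however large. Hardness from worst-case lattice problems is known when $\mu$ grows with $N$ [7, 8]. For constant $\mu$ it remains an assumption.

### 1.3 Summary of main contributions

**Theorem 1 (Hard phase).** *Assume Conjecture 1 with exponent $A$. Let $\varphi$ be admissible, $\Delta_0>\Delta_\varphi$ and $\varepsilon>0$. There is $c>0$ such that the following holds for every sufficiently large integer $\alpha$, with $\gamma=\alpha^{4A+4}$.*

1. *If $\Delta\le c\,\alpha/\log\alpha$, some estimator has $\liminf_k q\ge1-\varepsilon$.*
2. *If $\Delta\ge\Delta_0$, every efficient estimator has $\limsup_k q\le\varepsilon$.*

The first statement does not use the conjecture. Under the conjecture, we draw two conclusions.

**(i) One random layer can have a gap of the same order as a sparse prior.** The hard phase runs from a constant noise to a noise of order $\alpha/\log\alpha$. For AMP, the gap can be predicted from [1]. The stability analysis there gives the threshold
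$$
\Delta_c=\rho_v^2+\alpha\,\big(\mathbb E_{t\sim\mathcal N(0,1)}[t\,\varphi(\gamma t)]\big)^4,
$$
which tends to $1$ for our parameters. A hard phase for message passing has also been observed for a neural prior with binary latent variables [3]. Lower bounds against low-degree polynomials are available for separable priors [9, 10] and under conditions on the cumulants of the prior [11]. Theorem 1 covers all polynomial-time estimators.

**(ii) No improvement on PCA holds for all activations.** PCA ignores $W$ and has overlap $\rho_v(1-\Delta/\rho_v^2)$ for $\Delta<\rho_v^2$ [21]. The range in the second statement is therefore optimal up to the factor $\Delta_\varphi$, which can be arbitrarily close to one.

Earlier reductions need a parameter that scales with the dimension. The reduction from planted clique to sparse PCA [12] needs a vanishing fraction of non-zero entries. Continuous LWE makes periodic neurons hard to learn at frequency of order $\sqrt k$ [13, 14], or at polylogarithmic frequency under stronger assumptions [15]. In those regimes the output of the network, slightly perturbed, is pseudorandom for any polynomial $p$.

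At constant frequency this fails, since $\Delta_c$ grows with $\alpha$ once $\alpha$ is exponentially large in $\gamma^2$. Nor can one rely on the generator being hard to invert, since lattice reduction inverts a noiseless cosine layer [14]. Our reduction uses the matrix noise itself, and never computes the spike that the estimator is asked to find.

The theorem does not contradict the findings of [1] for linear, sign and ReLU activations. It bounds the overlap by a prescribed $\varepsilon$, and we do not prove that the overlap vanishes at fixed $\alpha$.

## 2 Information-theoretic estimation

A high frequency costs only a logarithmic factor when computation is unrestricted.

**Theorem 2 (Exhaustive search).** *Let $\varphi$ be admissible. For all $\alpha\ge1$, $\gamma\ge5$ and $\Delta>0$, some estimator satisfies*
$$
\liminf_{k\to\infty}q\;\ge\;1-C_\varphi\gamma^{-2}-2\sqrt{3\Delta\log\gamma/\alpha}.
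$$

The proof is in Appendix B. It gives the first statement of Theorem 1.

## 3 From the spike to the latent vector

Write $x^\star=\gamma z/\sqrt k$, so that $v_i=\varphi(\langle w_i,x^\star\rangle)$ and $\|x^\star\|\approx\gamma$. An estimator that works beyond $\Delta_\varphi$ must in effect locate $x^\star$.

**Proposition 1 (Localization).** *Let $\varphi$ be admissible, $\Delta>\Delta_\varphi$ and $\varepsilon>0$. There are $\eta,\rho>0$, depending only on $\varphi,\Delta,\varepsilon$, with the following property. For all $\alpha,\gamma\ge1$ and every efficient estimator, there is an efficient algorithm that maps $(W,Y)$ to a list of points in $\mathbb R^k$. For all large $k$ at which the estimator has overlap at least $\varepsilon$, the list contains a point within distance $\rho$ of $x^\star$ with probability at least $\eta$.*

It matters that $\rho$ does not depend on $\gamma$. The proof, in Appendix C, applies the cavity method [24] to an arbitrary algorithm. We remove one coordinate and examine how the algorithm responds to its weight vector and to its row of $Y$. Either the first response reveals $x^\star$, or the second gives a better estimator of $v$. The second alternative can occur only a bounded number of times.

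The quantum algorithm produces data in a slightly different form. Put $N=k-1$ and $\sigma=\sqrt\gamma$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\vartheta\in\mathbb T^{3p}$, let $P_\vartheta$ be the density of the $3p\times3p$ matrix $\varphi(\vartheta)\varphi(\vartheta)^\intercal/\sqrt p+\sqrt\Delta\,\xi$. A *shifted instance* with secret $x\in\mathbb R^N$ is a triple
$$
G\in\mathbb R^{3p\times N}\text{ standard Gaussian},\qquad y\text{ uniform on }\mathbb T^{3p},\qquad Y\sim P_{y-Gx},
$$
where $G$ and $y$ are independent.

**Proposition 2 (Removing the shifts).** *In the setting of Proposition 1, let $\sigma$ be large enough in terms of $\eta$, and let $\big|\|x\|^2-\sigma^2\big|\le\sigma^3/\sqrt N$. For the same values of $k$, an efficient algorithm maps a shifted instance to a list that contains a point within $\rho$ of $x$ with probability at least $\eta/2$.*

## 4 A quantum algorithm for the perceptron

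**Theorem 3 (Reduction).** *Let $\varphi$ be admissible, $\Delta>\Delta_\varphi$, $\varepsilon>0$, and let $A\ge1$ be an integer. Let $\alpha$ be a sufficiently large integer, and put $\gamma=\alpha^{4A+4}$ and $\mu=\alpha^2$. Suppose that an efficient estimator has overlap at least $\varepsilon$ for infinitely many $k$. Then a quantum polynomial-time algorithm solves (3) with probability at least $1/2$ for infinitely many $N$.*

An estimator for a noise $\Delta\geq\Delta_0$ gives one for $\Delta_0$, by adding noise to $Y$. Theorem 3 at $\Delta_0$ therefore proves the second statement of Theorem 1.

The idea of turning a decoder into a quantum algorithm for short vectors is due to Regev [16] and to Stehlé, Steinfeld, Tanaka and Xagawa [17]; see also [18]. Those reductions erase a secret that the decoder recovers exactly. Our secret is continuous and can only be approximated. We replace erasure by a phase, built from an estimator that commutes exactly with translations.

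**Registers.** Set
$$
\sigma=\mu^{A+1},\qquad \ell=\lceil\log\gamma\rceil,\qquad n=\lfloor m/(2\ell)\rfloor,\qquad b_j=e^{1-j}\sqrt{\ell mN}.\tag{4}
$$
Each row $g_i$ of $G$ gets a register $\ell^2(\mathbb Z)\cong L^2(\mathbb T)$, in which $|a_i\rangle$ is the function $e^{\mathrm i a_iy_i}$. The register can be read as an integer $a_i$ or as an angle $y_i$. If $S=G^\intercal a$, the operator $e^{\mathrm i\langle h,S\rangle}$ maps a wave function $\Psi(y)$ to $\Psi(y+Gh)$.

We split the rows into three groups:

- $\ell$ *matrix blocks* of $3p$ rows, each with an extra register holding a symmetric matrix;
- $\ell$ *correction blocks* $G_1,\dots,G_\ell$ of $n$ rows;
- the remaining rows, of which there are at least $m/4$.

**Lemma 1 (Equivariant estimator).** *Fix $\rho$ and $A$, take $\mu$ large, and use the parameters (4). Let $G\in\mathbb R^{n\times N}$ be standard Gaussian and $x\sim\mathcal N(0,\sigma^2I_N/N)$. Let $y=Gx+e \pmod{2\pi}$, where the $e_i$ are independent with density $(1+\cos e_i)/2\pi$. There is a map $F:\mathbb T^n\to\mathbb R^N$, depending only on $G$ and with Lipschitz constant at most $C_\mu/\sqrt n$, such that with high probability:*

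1. *$F$ is smooth near $y$, and $\|DF(y)\|\le8/\sqrt n$.*
2. *$F(y+Gh)=F(y)+h$ for all $\|h\|\le1$.*
3. *$F(y)$ can be computed efficiently to accuracy $2^{-N}$ from $G$, $y$ and any list containing a point within $\rho$ of $x$.*

Let $F_j$ be this map for the $j$-th correction block. Let $\tilde F_j$ be the result of the following classical computation, whose random bits are drawn in advance. Apply Proposition 2 to the weights, angles and matrix of every matrix block. Merge the lists. Then run the procedure of Lemma 1(3) on the angles of correction block $j$.

**Algorithm 1.**

1. Prepare each matrix block with wave function $\sqrt{P_y(Y)}$. Prepare each register of a correction block in $(|0\rangle+|1\rangle)/\sqrt2$, and each remaining register in $|1\rangle$.
2. Measure $S$ with Gaussian resolution. The outcome $s\in\mathbb R^N$ multiplies the state by $\exp(-\sigma^2\|S-s\|^2/N)$, up to normalization. Set $u_1=s$.
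3. For $j=1,\dots,\ell$:
   - If $\|u_j\|>b_j$, reset $u_j$ to $0$.
   - Multiply the state by $\exp(-\mathrm i\langle u_j,\tilde F_j\rangle)$, by computing and uncomputing $\tilde F_j$.
   - Measure the integers $a^{(j)}$ of correction block $j$, and clip them to $\bar a^{(j)}\in\{0,1\}^n$. Set $u_{j+1}=G_j^\intercal(\bar a^{(j)}-a^{(j)})$.
4. Measure all other integers and clip them to $[-\mu,\mu]$. Output the vector $\bar a$ of all clipped values.

Step 2 fixes $S$ to high precision, at a random value. It also translates all angles by $Gx$ for a random $x$, which turns the matrix blocks into shifted instances. The phase in step 3 then moves $S$ by $-u_j$. It pushes a few integers out of $\{0,1\}$, and the next round corrects the smaller error caused by clipping them. Appendix E makes this precise.

# Appendix

## A Definitions and notations

Norms are Euclidean or operator norms, and $P_V$ is the orthogonal projection on $V$. The notation $o(1)$ and the words "with high probability" refer to $k\to\infty$ with all other parameters fixed. Noise levels are rational, and algorithms read polynomially many bits of each real input.

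We use standard Gaussian matrix bounds [22]. If $G\in\mathbb R^{n\times N}$ is standard Gaussian and $n\ge4N$, then $\|G\|\le2\sqrt n$ with high probability. For fixed $\beta\in(0,1]$, a union bound shows that with high probability every set $J$ of at most $\beta n$ rows satisfies
$$
\|G_J\|^2\le C\big(N+\beta n\log(e/\beta)\big),\tag{5}
$$
where $C$ is absolute.

## B Proof of Theorem 2

Take a $\gamma^{-1}$-net of the ball of radius $2\gamma$ in $\mathbb R^k$, of size at most $(1+4\gamma^2)^k\le\gamma^{3k}$. The candidates are the non-zero vectors $\varphi(Wx)$, with $x$ in the net, scaled to unit length. Let $\hat v$ be the candidate that maximizes
$$
\frac{\hat v^\intercal Y\hat v}{\sqrt p}=\frac{\langle\hat v,v\rangle^2}{p}+\sqrt{\frac\Delta p}\;\hat v^\intercal\xi\hat v .
$$
Let $v_0$ be the candidate most correlated with $v$. It is independent of $\xi$. For a fixed unit vector $u$, the Gaussian variable $u^\intercal\xi u$ has variance at most $2$. The Gaussian maximal inequality therefore gives
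$$
q(\hat v)\ge q(v_0)-2\sqrt{3\Delta\log\gamma/\alpha}.
$$

With high probability, $\|x^\star\|\le2\gamma$ and $\|W\|\le3\sqrt p$. Some net point $x$ then has $\|\varphi(Wx)-v\|\le3\|\varphi'\|_\infty\sqrt p/\gamma$, so
$$
\langle v_0,v\rangle^2/p\ge\|v\|^2/p-9\|\varphi'\|_\infty^2/\gamma^2 .
$$
Finally, $\|v\|^2/p\to\rho_v$ in probability, and the Fourier series of $\varphi^2$ gives $\rho_v=1+O(e^{-\gamma^2/2})$. ∎

## C Proof of the localization results

### C.1 Relevant directions of a bounded function

For bounded $f:\mathbb R^n\to\mathbb R^{n'}$ and $c\in\mathbb C^n$, define
$$
\mathcal Sf(c)=\mathbb E\big[f(\zeta)\,e^{c^\intercal\zeta-c^\intercal c/2}\big],\qquad\zeta\sim\mathcal N(0,I_n).
$$
For real $c$ this equals $\mathbb Ef(c+\zeta)$. The next lemma uses the Hermite-tensor dimension reduction of [19]. It plays the role of the Goldreich–Levin algorithm [20].

**Lemma 2.** *Suppose that at any input one can efficiently draw a vector of norm at most $1$ with mean $f(\cdot)$. For fixed $\tau,R>0$, one can compute in time polynomial in $n,n'$ a subspace $E\subset\mathbb R^n$ of dimension at most $d(\tau,R)$ with the following property. With probability at least $1-1/n$, for all subspaces $E'\supseteq E$ and all complex $c$ with $\|c\|\le R$,*
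$$
\|\mathcal Sf(c)-\mathcal Sf(P_{E'}c)\|\le\tau .
$$

*Proof.* The Hermite expansion gives $\mathcal Sf(c)=\sum_jT_j[c^{\otimes j}]/\sqrt{j!}$. The $T_j$ are symmetric vector-valued tensors with $\sum_j\|T_j\|_F^2\le1$. Choose $D$ such that $\sum_{j>D}R^{2j}/j!\le(\tau/8)^2$.

Estimate $T_0,\dots,T_D$ by sample means $\tilde T_j$. By Chebyshev's inequality, polynomially many samples give total Frobenius error at most $\min(1,\tau e^{-R^2/2}/8)$ with probability $1-1/n$. By Cauchy–Schwarz, the polynomial formed from the $\tilde T_j$ is then within $\tau/4$ of $\mathcal Sf$ on the ball of radius $R$.

Define a real positive semidefinite matrix $M$ by
$$
c^*Mc=\sum_{j=1}^D\|\tilde T_j[c,\cdot]\|_F^2 .
$$
On the event above its trace is at most $4$. If the trace is larger, output $\{0\}$. Otherwise let $E$ be spanned by the eigenvectors with eigenvalue above $\theta$, so that $\dim E\le4/\theta$.

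The vector $c-P_{E'}c$ is orthogonal to $E$. Replacing the arguments of each tensor one at a time therefore changes the polynomial by at most $\sqrt\theta\sum_{j\le D}jR^j$. Choose $\theta$ to make this at most $\tau/2$. ∎

### C.2 One cavity step

We first record a scalar bound. Let $v_0=\varphi(\vartheta)$ with $\vartheta$ uniform. Let $X$ be a function of $\sqrt t\,v_0+\zeta$ and of independent randomness, where $\zeta\sim\mathcal N(0,1)$. Then
$$
\mathbb E[2v_0X-X^2]\le\Delta_\varphi\,t.\tag{6}
$$
Indeed, the left side is at most the mean square of the posterior mean of $v_0$, and revealing $|v_0|$ can only increase this quantity. The sign of $v_0$ is then uniform and is observed at signal-to-noise ratio $s=tv_0^2$. The posterior mean of the sign has mean square
$$
e^{-s/2}\,\mathbb E[\sinh(\sqrt s\zeta)\tanh(\sqrt s\zeta)]\le e^{-s/2}\,\mathbb E[\sqrt s\zeta\sinh(\sqrt s\zeta)]=s .
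$$
Multiplying by $v_0^2$ and averaging gives (6).

For a subspace $V\subset\mathbb R^p$ computed from $(W,Y)$, put $q(V)=\mathbb E\|P_Vv\|^2/p$.

**Lemma 3.** *Given $d$ and $\delta>0$, there are $d',\rho,C$, depending only on $\varphi,\Delta,d,\delta$, with the following property. Let $V$ be efficiently computable, of dimension at most $d$. Then there are efficiently computable subspaces $V'\subset\mathbb R^p$ and $U\subset\mathbb R^k$ such that*
$$
q(V)\le\frac{\Delta_\varphi}{\Delta}\,q(V')+C\,\mathbb P\big(\operatorname{dist}(x^\star,U)\le\rho\big)+\delta+o(1).
$$
*The dimension of $V'$ is at most $d'$. The dimension of $U$ is bounded independently of $k$, but may depend on $\gamma$.*

*Proof.* **Isolating a coordinate.** Let $K=\|\varphi\|_\infty$, let $P=P_V$, and let $I$ be a uniform index. Then
$$
q(V)=\mathbb E[2v_I(Pv)_I-(Pv)_I^2].
$$
Choose $M\ge1$ with $K^2d/M^2\le\delta/4$, and define
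$$
h=\sqrt p\,Pe_I\,\mathbf 1\{pP_{II}\le M^2\},\qquad \bar v=(v-v_Ie_I)/\sqrt p,\qquad X=\langle h,\bar v\rangle .
$$
Thus $\|h\|\le M$ and $\|\bar v\|\le K$. If $pP_{II}\le M^2$, then $(Pv)_I=X+O(1/p)$. The opposite event has probability at most $d/M^2$, and $2v_I(Pv)_I-(Pv)_I^2\le K^2$ always. Hence
$$
q(V)\le\mathbb E[2v_IX-X^2]+\delta/4+o(1).\tag{7}
$$
Replace $Y_{II}$ by an independent $\mathcal N(0,\Delta)$ variable. This changes the joint law by $o(1)$ in total variation, so (7) still holds.

Let $\mathcal D$ consist of $I$, the algorithm's random bits, and its whole input except $w_I$ and the off-diagonal entries of row and column $I$. Condition on $(\mathcal D,x^\star)$, which determines $\bar v$. Then $w=w_I$ is standard Gaussian. The missing row, divided by $\sqrt\Delta$, is $b(\langle w,x^\star\rangle)+\zeta$. Here $\zeta$ is standard Gaussian on $e_I^\perp$ and
$$
b(\vartheta)=\varphi(\vartheta)\bar v/\sqrt\Delta,\qquad\|b(\vartheta)\|\le R:=K^2/\sqrt\Delta .
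$$

Regard $f=(h,h\otimes h)/(2M^2)$ as a function of $w$ and of this rescaled row. It has norm at most $1$, and it can be evaluated from $\mathcal D$ without knowing $x^\star$. Moreover,
$$
2\varphi(\vartheta)X-X^2=\langle L_\vartheta,f\rangle,\qquad L_\vartheta=2M^2\big(2\varphi(\vartheta)\bar v,\,-\bar v\otimes\bar v\big),
$$
and $\|L_\vartheta\|\le C:=6M^2K^2$. The conditional expectation in (7) is $\mathbb E_wH(w,\langle w,x^\star\rangle)$, where
$$
H(w,\vartheta)=\big\langle L_\vartheta,\mathbb E_\zeta f(w,b(\vartheta)+\zeta)\big\rangle,\qquad|H|\le C .
$$

Differentiating the Gaussian density bounds $\partial_\vartheta^2H$ by a constant $C'$ that depends only on $\varphi,\Delta,M$. The Fourier coefficients of $H$ in $\vartheta$ therefore satisfy $|H_j(w)|\le C'/j^2$ for $j\neq0$. We expand
$$
\mathbb E_wH(w,\langle w,x^\star\rangle)=\sum_{j\in\mathbb Z}\mathbb E_w\big[H_j(w)e^{\mathrm ij\langle w,x^\star\rangle}\big].\tag{8}
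$$
Choose $J\geq1$ so that the terms with $|j|>J$ contribute at most $\delta/4$. Then choose $\rho,\tau$ with $2JC(e^{-\rho^2/2}+\tau)\le\delta/4$. None of these choices involves $\alpha$ or $\gamma$.

**The terms $1\le|j|\le J$.** Apply Lemma 2 to $f$ with accuracy $\tau$ and radius $2J\gamma+R$. Let $U$ be the projection of the resulting subspace on the factor $\mathbb R^k$, and take $E'=U\times e_I^\perp$. For $\|x\|\le2J\gamma$ and $\|b\|\le R$,
$$
\big\|\mathbb E[f(w,b+\zeta)e^{\mathrm i\langle w,x\rangle}]\big\|=e^{-\|x\|^2/2}\|\mathcal Sf(\mathrm ix,b)\|\le e^{-\operatorname{dist}(x,U)^2/2}+\tau ,
$$
because $\|\mathcal Sf(\mathrm iP_Ux,b)\|\le e^{\|P_Ux\|^2/2}$. Use this with $x=jx^\star$ and $b=b(\vartheta)$. If $\|x^\star\|\le2\gamma$ and $\operatorname{dist}(x^\star,U)>\rho$, these terms of (8) contribute at most $\delta/4$.

**The term $j=0$.** Apply Lemma 2 to $\mathbb E_wf(w,\cdot)$ with accuracy $\tau$ and radius $R$. It gives $V'\subset e_I^\perp$, of dimension at most $d'=d(\tau,R)$. Replacing $b(\vartheta)$ by $P_{V'}b(\vartheta)$ changes the term by at most $C\tau\le\delta/4$.

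After this replacement, the term equals $\mathbb E[2\varphi(\vartheta)X-X^2]$ in an experiment where $\vartheta$ is uniform and independent of $w$. In that experiment, $X$ depends on $\vartheta$ only through $\varphi(\vartheta)P_{V'}\bar v/\sqrt\Delta+\zeta$. By (6), the term is at most
$$
\frac{\Delta_\varphi}{\Delta}\|P_{V'}\bar v\|^2=\frac{\Delta_\varphi}{\Delta}\,\frac{\|P_{V'}v\|^2}{p}.
$$

When $\operatorname{dist}(x^\star,U)\le\rho$, we bound (8) by $C$. The event that $\|x^\star\|>2\gamma$ or that Lemma 2 fails has probability $o(1)$. Averaging over $(\mathcal D,x^\star)$ completes the proof. ∎

### C.3 Proof of Proposition 1

Put $\theta=\Delta_\varphi/\Delta<1$ and $\delta=(1-\theta)\varepsilon/4$. Choose $T\geq1$ with $\theta^TK^2\le\varepsilon/4$. Start from $V_0=\mathbb R\hat v$ and apply Lemma 3 $T$ times. Since $T$ is constant, all the algorithms obtained are efficient.

Let $U$ be the sum of the $T$ subspaces of $\mathbb R^k$, let $\rho_0$ be the largest radius, and let $C$ be the sum of the constants. Since $q(V_T)\le K^2$,
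$$
q(\hat v)\le\varepsilon/2+C\,\mathbb P\big(\operatorname{dist}(x^\star,U)\le\rho_0\big)+o(1).
$$
Output a $1$-net of the ball of radius $2\gamma$ in $U$. Its size is bounded independently of $k$. The proposition holds with $\rho=\rho_0+1$ and $\eta=\varepsilon/(4C)$. ∎

### C.4 Proof of Proposition 2

We absorb the shifts $y_i$ into one extra latent coordinate. Draw $\Gamma\sim\gamma^2\chi_k^2/k$ and set $\lambda=\sqrt{\Gamma-\sigma^2}$. With high probability, $\lambda$ is defined and is at least $\gamma/2$. For standard Gaussian $t$, the law of $\lambda t \bmod 2\pi$ then has a density $\pi_\lambda\le2$ with respect to the uniform law.

Accept row $i$ with probability $\pi_\lambda(y_i)/2$. Each row is accepted with overall probability $1/2$, so with high probability at least $p$ rows are accepted. Keep the first $p$ of them. For each, draw a standard Gaussian $t_i$ conditioned on $\lambda t_i\equiv y_i$. The vectors $(t_i,-g_i)$ are then independent standard Gaussians in $\mathbb R^k$, independent of $\lambda$.

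Draw a uniform orthogonal matrix $O$, and put
$$
w_i=O(t_i,-g_i),\qquad x^\star=O(\lambda,x).
$$
Then $\langle w_i,x^\star\rangle\equiv y_i-\langle g_i,x\rangle$. The retained principal submatrix of $Y$ therefore follows (1) with $v=\varphi(Wx^\star)$.

The vector $x^\star$ is rotation invariant and independent of $W$. Its squared norm is $\Gamma+\|x\|^2-\sigma^2$. The density of $\Gamma$ is unimodal and is at most $\sqrt k/\gamma^2$ for large $k$. So the law of $x^\star$ is within
$$
\frac{\sigma^3}{\sqrt N}\cdot\frac{\sqrt k}{\gamma^2}+o(1)\le\frac2\sigma+o(1)
$$
of $\mathcal N(0,\gamma^2I_k/k)$ in total variation. Apply Proposition 1, multiply each point of the list by $O^\intercal$, and drop its first coordinate. ∎

## D Proof of Lemma 1

Put $\delta=1/\ell$ and
$$
\Phi_y(x')=\frac1n\sum_{i}\cos(y_i-\langle g_i,x'\rangle).
$$
Let $r\in(0,1)$ be a small absolute constant. Call $e\in\mathbb T^n$ *regular* if $\|G\|\le2\sqrt n$ and the following two conditions hold.

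- **(a)** $|\Phi_e(d)-\frac12e^{-\|d\|^2/2}|\le\delta$ for all $\|d\|\le5\sigma$.
- **(b)** $\frac1n\sum_i\cos(e_i')g_ig_i^\intercal\succeq\frac14I$ whenever $\|e'-e\|\le7r\sqrt n$.

**The noise is regular with high probability.** We have $\mathbb E\Phi_e(d)=\frac12e^{-\|d\|^2/2}$, and $\Phi_e$ is $2$-Lipschitz when $\|G\|\le2\sqrt n$. Hoeffding's inequality on a net of size $(C\sigma/\delta)^N$ gives (a). This uses $n/N\geq\mu/(3\ell)$ and $\ell=O(\log\mu)$.

At $e'=e$, the matrix in (b) has mean $I/2$. Since $n/N$ is large, Bernstein's inequality on a net of the sphere shows that it is at least $0.4\,I$. Coordinates that move by at most $0.01$ change it by at most $0.04$ in norm. At most $(700r)^2n$ coordinates move further. By (5), they change it by at most $0.1$ if $r$ is small enough. This proves (b).

**Definition of $F$.** Let $\mathcal G=\{Gx+e:\|x\|\le2\sigma,\ e\text{ regular}\}$. Suppose that $y$ is at distance less than $\delta\sqrt n$ from a point $Gx+e$ of $\mathcal G$. Then
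$$
\Big|\Phi_y(x+d)-\tfrac12e^{-\|d\|^2/2}\Big|\le2\delta\qquad\text{for }\|d\|\le5\sigma .\tag{9}
$$
For small $\delta$, every maximizer of $\Phi_y$ on the ball $B(0,3\sigma)$ therefore lies in the interior of $B(x,r)$. By (b), $\Phi_y$ is $\frac14$-strongly concave on $B(x,3r)$. So the maximizer $F_0(y)$ is unique.

By the implicit function theorem, $F_0$ is smooth and
$$
DF_0=(G^\intercal\Lambda G)^{-1}G^\intercal\Lambda,\qquad\Lambda=\operatorname{diag}\cos(y-GF_0(y)).
$$
Hence $\|DF_0\|\le8/\sqrt n$. Define $F=\chi F_0$, where $\chi$ is the piecewise linear function of $\operatorname{dist}(y,\mathcal G)$ equal to $1$ up to $\delta\sqrt n/4$ and to $0$ beyond $\delta\sqrt n/2$. If $\mathcal G$ is empty, put $F=0$. The Lipschitz constant of $F$ is at most $(8+12\sigma/\delta)/\sqrt n$.

**The three properties.** With high probability, $e$ is regular and $\|x\|\le2\sigma-1$. Property 1 then holds. The difference $F(y)-x$ is the maximizer of $\Phi_e$ on $B(0,r)$, which does not depend on $x$. This gives property 2.

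For property 3, note that the difference in (9) has Hessian of norm at most $5$. Taylor's formula with step $\sqrt\delta$ bounds its gradient by $7\sqrt\delta$ on $\|d\|\le\rho$. So a list point $x_1$ within $\rho$ of $x$ satisfies
$$
\Big\|\nabla\Phi_y(x_1)-\tfrac12(x-x_1)e^{-\|x-x_1\|^2/2}\Big\|\le7\sqrt\delta .
$$
For every list point $x_1$, form the points $x_1+t\nabla\Phi_y(x_1)$, with $t$ in a grid of mesh $\delta$ in $[0,2e^{\rho^2/2}]$. One of them is within $14e^{\rho^2/2}\sqrt\delta+2\delta$ of $x$.

Among the points that lie in $B(0,3\sigma)$, let $x_0$ maximize $\Phi_y$. By (9), $\|x_0-x\|\le r$ when $\mu$ is large. The ball $B(x_0,2r)$ contains $F(y)$ and is contained in $B(x,3r)$. Projected gradient ascent on this ball converges to $F(y)$ at a geometric rate. ∎

## E Proof of Theorem 3

Take $N=k-1$, where $k$ is such that the estimator has overlap at least $\varepsilon$. We first analyse the *ideal* algorithm, in which $\tilde F_j$ is replaced by $F_j$. Its $j$-th phase acts only on correction block $j$. All probabilities include the randomness of $G$. Constants $C$ may depend on $\varphi,\Delta,A$, but not on $\alpha$.

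### E.1 The state after the Gaussian measurement

Averaging over $s$ multiplies the entry $(a,a')$ of the density operator by
$$
\exp\Big(-\frac{\sigma^2}{2N}\|G^\intercal(a-a')\|^2\Big)=\mathbb E_x\,e^{-\mathrm i\langle x,G^\intercal(a-a')\rangle},\qquad x\sim\mathcal N(0,\sigma^2I_N/N).
$$
The averaged state is therefore a mixture of translates $\Psi(y-Gx)$ of the initial state, with $x$ independent of $G$.

In this mixture, read the angles and matrices. Given $x$, the matrix blocks are independent shifted instances with secret $x$. Each correction block has the law in Lemma 1, because $|1+e^{\mathrm it}|^2/2=1+\cos t$.

Rounds before $j$ act only on earlier correction blocks. So this description still holds for the matrix blocks and correction block $j$ at the start of round $j$, after averaging over earlier outcomes.

### E.2 The integers of the matrix blocks

The ideal algorithm does not change the law of these integers. For one of them, say $a_1$,
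$$
\mathbb Ee^{\mathrm ita_1}=\mathbb E_\vartheta\int\sqrt{P_\vartheta P_{\vartheta+te_1}}=\mathbb E_\vartheta\exp\Big(-\frac{(v_1'-v_1)^2\sum_{i>1}v_i^2+(v_1'^2-v_1^2)^2}{8p\Delta}\Big),
$$
where $v_i=\varphi(\vartheta_i)$ and $v_1'=\varphi(\vartheta_1+t)$. Every derivative in $t$ is bounded uniformly in $p$. Hence every moment of $a_1$ is bounded uniformly in $p$.

This has two consequences. First, the initial integers are independent of $G$, so $\mathbb E\|s\|^2\le CmN$. Thus $\|u_1\|\le b_1$ except with probability $C/\ell$.

Second, use the moment of order $2A+8$. Clipping the matrix blocks to $[-\mu,\mu]$ changes $a$ by a vector of mean square norm at most $Cm\mu^{-2A-6}$. With high probability $\|G\|^2\le4m$. By Markov's inequality, this clipping changes $G^\intercal a$ by at most $N/\sigma$, except with probability $C\mu^{-2}+o(1)$.

### E.3 The phases move $S$

Let $\Psi_j$ be the normalized state after round $j$, given the outcomes so far, and let $\Psi_0$ be the state after step 2. Define
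$$
\chi_j(h)=\mathbb E\,\big\langle\Psi_j,\;e^{\mathrm i\langle h,\,S-s+u_1+\dots+u_j\rangle}\Psi_j\big\rangle .
$$
For the phase $T=e^{-\mathrm i\langle u_j,F_j\rangle}$, and with $y$ the angles of block $j$,
$$
T^*e^{\mathrm i\langle h,S+u_j\rangle}T=e^{\mathrm i\langle u_j,\;h+F_j(y)-F_j(y+G_jh)\rangle}\;e^{\mathrm i\langle h,S\rangle}.
$$
By Lemma 1(2) and E.1, the first factor on the right equals $1$ for all $\|h\|\le1$, outside an event of probability $o(1)$. Measuring integers commutes with $S$. Cauchy–Schwarz therefore gives
$$
\sup_{\|h\|\le1}|\chi_j(h)-\chi_{j-1}(h)|=o(1).
$$

Now $\chi_0$ is the characteristic function of $\mathcal N(0,NI_N/(4\sigma^2))$. The function $\chi_\ell$ is the characteristic function of
$$
Z=G^\intercal a-s+u_1+\dots+u_\ell,
$$
where $a$ is the vector of all measured integers before clipping. Fix $t>0$ and average over $h\sim\mathcal N(0,2t\sigma^2N^{-2}I_N)$, whose norm is $o(1)$ with high probability. We obtain
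$$
\mathbb E\exp(-t\sigma^2\|Z\|^2/N^2)\longrightarrow e^{-t/4}.
$$
Hence $\sigma\|Z\|/N\to1/2$ in probability. In particular, $\|Z\|\le N/\sigma$ with high probability.

### E.4 The clipping errors contract

Let $\Psi$ be a normalized state in which $a_i\in\{0,1\}$ throughout a block. Let $H$ be a real Lipschitz function of the angles of that block. We claim that, in the state $e^{\mathrm iH}\Psi$,
$$
\mathbb E\sum_ia_i(a_i-1)=\mathbb E\|\nabla H\|^2,\tag{10}
$$
where the right side is an average under $|\Psi|^2$.

To see this, put $D=-\mathrm i\,\partial_{y_i}-\frac12$, so that $D^2-\frac14=a_i(a_i-1)$. Write $\Psi=\psi_0+e^{\mathrm iy_i}\psi_1$, with $\psi_0,\psi_1$ independent of $y_i$. Then
$$
\|De^{\mathrm iH}\Psi\|^2=\tfrac14+\|(\partial_iH)\Psi\|^2+\int\partial_iH\,\big(|\psi_1|^2-|\psi_0|^2\big).
$$
The last integral vanishes because $H$ is periodic in $y_i$. Summing over $i$ proves (10).

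Apply (10) in round $j$, with $H=-\langle u_j,F_j\rangle$. The reset rule ensures that $\|u_j\|\le b_j$. Every integer satisfies $(a_i-\bar a_i)^2\le a_i(a_i-1)$. Lemma 1(1) and the global Lipschitz bound give
$$
\mathbb E\|a^{(j)}-\bar a^{(j)}\|^2\le\big(64+o(1)\big)\,b_j^2/n .
$$
Except with probability $\ell^{-2}$, we therefore have
$$
\|a^{(j)}-\bar a^{(j)}\|^2\le65\ell^2b_j^2/n\le600\,\ell^5n/\mu\le\mu^{-1/2}n .
$$

This difference is an integer vector, so it has at most $\mu^{-1/2}n$ non-zero entries. By (5), the corresponding rows of $G_j$ form a matrix of squared norm at most $\mu^{-1/3}n$. Hence, for large $\mu$,
$$
\|u_{j+1}\|^2\le65\ell^2\mu^{-1/3}b_j^2\le b_{j+1}^2 .
$$

So, except with probability $C/\ell+o(1)$, no reset occurs and $\|u_{\ell+1}\|\le b_{\ell+1}\le N/\sigma$. In that case $G^\intercal\bar a$ is the sum of $Z$, of $u_{\ell+1}$ and of the clipping error in E.2. It follows that, except with probability $C/\ell+o(1)$,
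$$
\|G^\intercal\bar a\|\le3N/\sigma\le\mu^{-A}N .
$$
At least $m/4\ge N$ entries of $\bar a$ equal $1$, and $\|\bar a\|_\infty\le\mu$. Thus $\bar a$ solves (3).

### E.5 Comparison with Algorithm 1

Consider the mixture in E.1. By Chebyshev's inequality, $x$ satisfies the condition of Proposition 2 except with probability $2/\sigma^2$. Given such an $x$, the $\ell$ matrix blocks succeed independently. By Lemma 1(3), we have $\|\tilde F_j-F_j\|\le2^{-N}$ except with probability
$$
\delta_*=2\sigma^{-2}+e^{-\eta\ell/2}+o(1).
$$

Defer all measurements. The two algorithms become sequences of isometries that differ only in $\ell$ phases. The distance between their final states is at most the sum of $\ell$ terms. Each term is the norm of the difference of the two phases, applied to the *ideal* state before that round.

Both phases are diagonal in the angles, the matrices and the recorded outcomes. So each term has mean at most $2\sqrt{\delta_*}+b_12^{-N}$. Algorithm 1 therefore fails with probability at most
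$$
C/\ell+2\ell\sqrt{\delta_*}+o(1).
$$
This is below $1/4$ for large $\alpha$, because $\eta$ does not depend on $\alpha$.

### E.6 Finite precision

Represent each angle on a grid of $Q$ points, and pass between angles and integers by the Fourier transform on $\mathbb Z_Q$. Represent real registers with mesh $1/Q$ on a polynomially large range. A matrix block is prepared from uniform angles by translating Gaussian wave functions, which can be prepared efficiently [23]. Step 2 adds $G^\intercal a$ to another Gaussian register and measures it.

By E.2 and (10), $\mathbb E\|a\|^2=O(N)$ throughout the ideal algorithm. Restricting to $\|a\|_\infty\le N^2$ at each of its finitely many stages thus costs $o(1)$. The initial wave functions are smooth and the ideal phases are Lipschitz. On the restricted states, replacing their Fourier integrals by Riemann sums costs $2^{\operatorname{poly}(N)}/Q$.

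Take $\log Q$ to be a sufficiently large polynomial, in particular much larger than the number of bits read by the classical routines. The discrete ideal algorithm then has the same output law up to $o(1)$. The bits given to the classical routines also have the same law up to $o(1)$. The proof of Lemma 1(3) applies in a neighbourhood of $\mathcal G$, and hence to the rounded angles.

The comparison in E.5 now applies to the discrete circuits. Algorithm 1 runs in quantum polynomial time and succeeds with probability at least $1/2$. ∎
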